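# Subgroup membership prediction with many covariate-specific partitions

Claude

*Autonomous unpublished manuscript*

SUMMARY: When several treatments are studied together, each may help a different subgroup. Chen, Chen, Guo and Li model this by giving each of $p$ regression coefficients its own partition of the covariate space, although every subject supplies only one outcome. We ask how much the partitions interfere with one another. For $\gamma$-smooth boundaries in $d+1$ dimensions, the answer depends on their arrangement. Nearly coincident boundaries are least favourable, with minimax membership error $(p/n)^{\gamma/(\gamma+d)}$. Near well-spread boundaries the error is $n^{-\gamma/(\gamma+d)}+(p/n)^{\gamma/d}$, so that up to $n^{\gamma/(\gamma+d)}$ partitions can be recovered at the rate for one. A single polynomial-time estimator attains these and intermediate rates without logarithmic loss. Our lower bound holds around every interior configuration and depends only on the probability of a union of tubes around the boundaries. We also prove that the oracle limit law for a subgroup effect is uniformly attainable if and only if $p=o(n^{\gamma/(\gamma+d)})$.

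KEY WORDS: Boundary estimation; Group membership prediction; Local minimax rate; Oracle property.

## 1. Introduction

Different treatments need not have the same responders. In a factorial trial, the benefit of one component may depend on age, and that of another on a combination of age and disease burden. Chen, Chen, Guo and Li (hereafter CCGL) proposed a regression model for this situation. Each of $p$ coefficients is piecewise constant on its own partition, with unknown nonlinear boundaries, and the estimated partitions predict the memberships of new subjects. They allow $p$ to grow with the sample size $n$. A subject then has $p$ memberships but only one outcome. How much does uncertainty about the other partitions obstruct the recovery of each one?

Three lines of earlier work bear on this question. The first concerns a single boundary. Its minimax rate is $n^{-\gamma/(\gamma+d)}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995), and related regression models were studied by Yu and Fan (2021) and Lee and Wang (2023). The second allows many coefficients to change across a few shared thresholds or planes (Lee et al., 2016; Li et al., 2021). In particular, Arpino et al. (2025) treat $p$ proportional to $n$ with a fixed number of change points. The third allows a growing number of unknown smooth functions. Klopp and Pensky (2015) obtain minimax rates for sparse varying coefficient models, and Wahl (2014) gives conditions under which one additive component can be estimated as well as if the others were known.

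These results do not describe interference between boundaries. An error in one boundary adds noise only in a thin region around it, so its effect on another boundary depends on where the two lie. To our knowledge, minimax rates for a growing number of covariate-specific partitions have not been obtained.

Our contributions, for two-block partitions and independently randomized treatments, are as follows. (a) We give an adaptive polynomial-time estimator whose error is governed by how many boundaries pass near one point. (b) We prove a local lower bound: accuracy $\delta$ requires, up to constants, as many subjects within $\delta$ of some boundary as there are boundary parameters at that resolution. (c) The two bounds match for common, parallel and generically placed boundaries. For $\gamma\le1$, pointwise versions match at every interior configuration. (d) We find the exact growth condition on $p$ for the oracle property.

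Section 2 introduces the model, Section 3 the estimators, and Section 4 the theorems. Section 5 discusses limitations. All proofs are in the Supplementary materials that follow.

## 2. Data and Model

Let $d\ge1$ and $1\le p\le n$. We observe $n$ independent copies of $(Y,Z,U)$, where $Z\in\mathbb R^p$, $U=(S,T)\in[0,1]^d\times[0,1]$, and

$$Y=\sum_{g=1}^pZ_g\alpha_g(U)+\epsilon,\qquad \alpha_g(s,t)=\theta_{g1}I\{t\le b_g(s)\}+\theta_{g2}I\{t>b_g(s)\}.\tag{1}$$

This is the model of CCGL with two blocks per coefficient and no homogeneous term. Both the levels $\theta_{gm}$ and the configuration $b=(b_1,\dots,b_p)$ are unknown. Fix $\gamma>0$ and $A,L\ge2$, and put $\rho=d/\gamma$. We assume throughout:

**(C1)** $U$ has a density between $1/A$ and $A$.

**(C2)** $U,\epsilon,Z_1,\dots,Z_p$ are independent, with laws not depending on $n$, and the $Z_g$ are identically distributed. Moreover $EZ_g=E\epsilon=0$, $EZ_g^2=1$, $E\epsilon^2=\sigma^2>0$, and $EZ_g^4,E\epsilon^4\le A$.

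**(C3)** $|\theta_{gm}|\le A$, $|\theta_{g2}-\theta_{g1}|\ge1/A$, and $b_g\in\mathcal H$.

Here $\mathcal H$ consists of the functions $[0,1]^d\to[1/4,3/4]$ of Hölder norm at most $L$. That is, the derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. A configuration is *interior* if each $b_g$ has norm at most $L/2$ and values in $[1/3,2/3]$.

We use the risk

$$\mathcal R(\widehat b,b)=\frac1p\sum_{g=1}^pE\int|\widehat b_g(s)-b_g(s)|\,ds .$$

Up to a factor $A$, this is the expected fraction of a new subject's memberships that are predicted wrongly. Lower bounds extend to arbitrary estimated blocks, by taking the lengths of their vertical sections as $\widehat b_g$.

Two functions describe the arrangement of the boundaries:

$$N_b(\delta)=\max_{s,t}\#\{g:|b_g(s)-t|\le\delta\},\qquad W_b(\delta)=\mathrm{pr}\{|T-b_g(S)|\le\delta\text{ for some }g\}.$$

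They define two resolutions in $(0,1]$:

$$\overline\delta(b)=\inf\{\delta>0:N_b(\delta)\le n\delta^{1+\rho}\},\qquad \underline\delta(b)=\text{the root of }\ nW_b(\delta)=p\delta^{-\rho}.\tag{2}$$

At accuracy $\delta$, a boundary consists of about $\delta^{-\rho}$ polynomial pieces, each with about $n\delta^{1+\rho}$ nearby subjects. Thus $\overline\delta$ balances subjects against unknowns at the most crowded place, while $\underline\delta$ balances them in total.

**Example 1.** (Common boundary) All $b_g$ are equal, as in threshold and change plane models. Then $N_b(\delta)=p$ and $W_b(\delta)\asymp\delta$ for $\delta\le1$.

**Example 2.** (Parallel bundles) One surface is translated vertically by $jk/(6p)$, for $0\le j<p/k$, and each translate serves $k$ covariates. Here $k$ divides $p$. Then $N_b(\delta)\asymp k+p\delta$ and $W_b(\delta)\asymp\min(1,p\delta/k)$.

**Example 3.** (Generic position) Arbitrary surfaces receive independent vertical shifts with densities bounded by $A$. The resulting boundaries may cross freely.

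## 3. Methodology

### 3.1 *Refining a pilot estimate*

Fix an integer $\ell\ge\lceil\gamma\rceil-1$. Given a pilot $\widetilde\alpha$ and a fresh sample, form the pseudo-outcomes

$$Y^*_{ig}=\widetilde\alpha_g(U_i)+Z_{ig}\{Y_i-Z_i^T\widetilde\alpha(U_i)\}.$$

Let $\check\theta_{g1}$ and $\check\theta_{g2}$ be their averages over $T_i\le1/4$ and $T_i>3/4$, clipped to $[-A,A]$. Empty averages are zero.

For a dyadic bandwidth $h$, divide $[0,1]^d$ into cubes $Q$ of side $h$ and centre $s_Q$. On each cube, maximize

$$\mathrm{sgn}(\check\theta_{g2}-\check\theta_{g1})\sum_{i:S_i\in Q}\Big(Y^*_{ig}-\frac{\check\theta_{g1}+\check\theta_{g2}}2\Big)I\{T_i>P(S_i)\}\tag{3}$$

over polynomials $P$ in $(s-s_Q)/h$ of degree at most $\ell$, with coefficients in $n^{-1}\mathbb Z\cap[-L,L]$. Clipping the maximizers to $[1/4,3/4]$ gives $\check b_g$. This step applies the piecewise polynomial method of Korostelev and Tsybakov (1993) to backfitting residuals.

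### 3.2 *Group membership prediction via repeated refinement*

Put $h_j=2^{j^2}h$, and define a procedure $\mathrm{FIT}_j$ on a data set recursively.

1. If $h_j\ge1$, return zero levels and boundaries equal to $1/2$.
2. Otherwise split the data into six equal parts, discarding any remainder. Apply $\mathrm{FIT}_{j+1}$ to three of them to obtain three pilots.
3. Refine each pilot at bandwidth $h_j$, using its own one of the remaining parts. Return the median of the three estimates of each level and of each $b_g(s)$.

Let $(\widehat\alpha^h,\widehat b^h)$ be the output of $\mathrm{FIT}_0$ on the first half of the sample. Among $h\in\{2^{-k}:0\le k\le\log_2n\}$, select the one with the smallest squared prediction error on the second half, and call the result $\widehat b$. A new subject is assigned to the first block of partition $g$ when $T\le\widehat b_g(S)$.

The procedure uses only $A$, $L$ and $\ell$, and takes polynomial time for fixed $d$ and $\ell$. Repeated subtraction of estimated interference is familiar from multiuser detection (Verdú, 1998). The use of medians to improve tail bounds goes back to Nemirovsky and Yudin (1983).

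### 3.3 *Post-group-recovery estimation*

We describe an estimator of $\theta_{11}$; the other levels are treated symmetrically. Put

$$\eta=\{(p^{1+\rho}+p\log n)/n\}^{1/(3+\rho)},\qquad M=\log(1/\eta).$$

The estimator is intended for the case $\eta\to0$. Let $\mathcal F$ contain the coefficient vectors of form (1) with levels in $n^{-1}\mathbb Z\cap[-A,A]$ and boundaries in a minimal sup-norm $(\eta/p)$-net contained in $\mathcal H$. On the first $\lceil\eta n\rceil$ subjects, choose $\widetilde\alpha\in\mathcal F$ to minimize

$$\sum_i\min\big[\{Y_i-Z_i^T\widetilde\alpha(U_i)\}^2,\ \eta^{-1/2}\big].$$

Write $\widetilde b$ for its boundaries, and let $\psi_M$ be Huber's score, which clips to $[-M,M]$. On the remaining subjects, define the continuous nonincreasing function

$$\Psi(\vartheta)=\sum_iI\{T_i\le\widetilde b_1(S_i)-1/M\}\,Z_{i1}\,\psi_M\Big(Y_i-Z_{i1}\vartheta-\sum_{g\ge2}Z_{ig}\widetilde\alpha_g(U_i)\Big).$$

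Set $\widehat\theta_{11}^{post}=\inf\{\vartheta:\Psi(\vartheta)\le0\}$.

## 4. Theoretical properties

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\gamma,\ell,A,L,\sigma$. We first bound the error of the estimator at every configuration.

**THEOREM 1:** *Under (C1)–(C3):*

*(1) For every candidate bandwidth with $h^\gamma\ge\overline\delta(b)$, we have $\max_g\sup_sE|\widehat b^h_g(s)-b_g(s)|\le Ch^\gamma$.*

*(2) The selected estimator satisfies $\mathcal R(\widehat b,b)\le C\,\overline\delta(b)$.*

For the lower bound, let $\mathcal B(b^0,\delta)=\{b\in\mathcal H^p:\max_g\|b_g-b_g^0\|_\infty\le\delta\}$.

**THEOREM 2:** *Suppose also that $\epsilon$ is normal. Fix any levels satisfying (C3) and any interior configuration $b^0$, with resolutions $\underline\delta$ and $\overline\delta$. Let $\widetilde b$ be any estimator, possibly using knowledge of the levels and of $b^0$. Then:*

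*(1) $\displaystyle\sup_{b\in\mathcal B(b^0,\underline\delta)}\mathcal R(\widetilde b,b)\ge c\,\underline\delta$.*

*(2) If $\gamma\le1$, then $\displaystyle\sup_{b\in\mathcal B(b^0,\overline\delta)}\max_g\sup_sE|\widetilde b_g(s)-b_g(s)|\ge c\,\overline\delta$.*

REMARK 1: An argument that reveals the other boundaries yields only the single-boundary rate. The usual capacity bound in Fano's inequality also falls short. It allows a subject near $K$ uncertain boundaries to carry about $\frac12\log K$ units of information, and so loses a logarithm. The proof of Theorem 2 removes that loss without any assumption on how the boundaries intersect.

**COROLLARY 1:** *Let $\epsilon$ be normal and let $b^0$ be interior, with $\overline\delta\le C_0\underline\delta$. The minimax risk over $\mathcal B(b^0,\underline\delta)$ is then of order $\underline\delta$, with constants depending also on $C_0$. The estimator $\widehat b$ attains it without knowing $b^0$. The condition holds whenever $N_{b^0}(\underline\delta)W_{b^0}(\underline\delta)\lesssim p\underline\delta$. For interior configurations in the three examples, it holds with these rates:*

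| Arrangement | Local minimax risk |
|---|---|
| Common boundary | $(p/n)^{\gamma/(\gamma+d)}$ |
| Parallel bundles of size $k$ | $(k/n)^{\gamma/(\gamma+d)}+(p/n)^{\gamma/d}$ |
| Generic position | $n^{-\gamma/(\gamma+d)}+(p/n)^{\gamma/d}$ |

*The last row holds with probability tending to one over the shifts, when $p=\lfloor n^a\rfloor$ and $a\in(0,1)\setminus\{\gamma/(\gamma+d)\}$. Its constants may depend on $a$. The first row is also the minimax rate over all of $\mathcal H^p$. No configuration has $\underline\delta$ of smaller order than the last row.*

REMARK 2: The ratio $p\delta/W_b(\delta)$ has the order of the mean number of boundaries near a subject who is near at least one. The sufficient condition therefore says that maximal and mean crowding are comparable. For $\gamma\le1$, Theorems 1(1) and 2(2) determine the worst pointwise risk without this condition; see (13) below.

REMARK 3: For twice differentiable curves in the plane, the first and last rates are $(p/n)^{2/3}$ and $n^{-2/3}+(p/n)^2$. At $p=\sqrt n$ they are $n^{-1/3}$ and $n^{-2/3}$. The first row does not assume that the boundaries are known to coincide. It measures the cost of allowing small covariate-specific departures from a common boundary.

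We next consider the subgroup effects. Put $\pi_{11}=\mathrm{pr}\{T\le b_1(S)\}$. An estimator has the *oracle property* if

$$\sqrt{n\pi_{11}}\,(\widehat\theta_{11}-\theta_{11})/\sigma\to_DN(0,1)$$

along every sequence of parameters satisfying (C3). This is the limit law of least squares when all partitions and all other levels are known.

**THEOREM 3:** *Let $p=p_n$.*

*(1) If $p=o(n^{\gamma/(\gamma+d)})$, then $\widehat\theta^{post}_{11}$ has the oracle property. Moreover, the pilot of Section 3.3 predicts all $p$ memberships of a new subject correctly with probability tending to one, uniformly over (C3).*

*(2) If $\limsup p\,n^{-\gamma/(\gamma+d)}>0$ and $\epsilon$ is normal, then no estimator has the oracle property, and no prediction rule has the property in (1).*

REMARK 4: Theorem 3 places no restriction on crowding. CCGL obtain an oracle law for a local minimizer of their fused criterion. For balanced two-block partitions, their dimension conditions amount to $p\log n=o(n)$, alongside further conditions on the neighbourhood graph and tuning. Their result asserts the existence of that minimizer. Theorem 3(2) shows that no statistic achieves the oracle law uniformly over (C3) throughout this range of $p$.

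## 5. Discussion

The statistical cost of covariate-specific partitions depends on their overlap. Nearly coincident boundaries effectively divide the sample size by $p$. Well-spread boundaries cost nothing in rate until their uncertain regions fill a fixed fraction of the space. The oracle property fails at that same order of $p$.

Several limitations remain. We treat two-block partitions whose boundaries are graphs in a common direction, and treatments randomized independently of $U$. Scalar thresholds ($d=0$) are excluded. For unevenly crowded configurations, our upper and lower bounds on the average risk need not match. Finally, the procedures are designed to establish rates: sample splitting makes their constants large, the pilot in Section 3.3 requires exhaustive search, and we report no numerical study.

## Supplementary materials

We use two results from van der Vaart and Wellner (1996). First, for i.i.d. observations $O_i$, a square-integrable function $F$, and a VC class $\mathcal C$ of sets,

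$$E\sup_{D\in\mathcal C}\Big|\sum_{i=1}^{n'}\{(FI_D)(O_i)-E(FI_D)(O_1)\}\Big|^2\le Cn'EF(O_1)^2,\tag{4}$$

where $C$ depends only on the VC index (their Theorems 2.6.7 and 2.14.1). Second, the logarithm of the sup-norm $x$-covering number of $\mathcal H$ is at most $Cx^{-\rho}$ (their Theorem 2.7.1).

We also use standard properties of the Kullback–Leibler divergence: joint convexity, data processing, lower semicontinuity under weak convergence, and the variational inequality $E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log E_\nu e^f$.

### A1. Proof of Theorem 1

Covering an interval by shorter ones gives

$$N_b(\lambda)\le2(\lambda/\delta)N_b(\delta)\qquad(\lambda\ge\delta).\tag{5}$$

Since $N_b(1)=p$ and $1\le N_b(\overline\delta)\le n\overline\delta^{1+\rho}$, it follows that

$$p\min(\lambda,1)\le2N_b(\lambda),\qquad \overline\delta\ge n^{-1/(1+\rho)},\qquad N_b(\lambda)\le2n\overline\delta^{\rho}\lambda\ \ \text{if }\lambda\ge\overline\delta.\tag{6}$$

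We may assume that $n$ exceeds a constant.

**LEMMA 1:** *Suppose the pilot has levels in $[-A,A]$, is independent of the $n'$ fresh subjects, and satisfies $1+\sup_uE\|\widetilde\alpha(u)-\alpha(u)\|^2\le V$. If $h^\gamma\ge1/n$ and $\lambda\ge h^\gamma+V/(n'h^d)$, then for all $g,m,s$ and $x>0$,*

$$E(\check\theta_{gm}-\theta_{gm})^2\le C\lambda,\qquad \mathrm{pr}\{|\check b_g(s)-b_g(s)|>x\}\le C\lambda/x.$$

*Proof.* By (C2), given the pilot and $U_i$, the variable $Y^*_{ig}$ has mean $\alpha_g(U_i)$ and second moment at most $C\{1+\|\widetilde\alpha(U_i)-\alpha(U_i)\|^2\}$. Each strip used for the levels has probability at least $1/(4A)$. The level estimates therefore have mean squared error at most $CV/n'\le C\lambda$.

By symmetry, suppose $\theta_{g2}>\theta_{g1}$. Outside an event of probability $C\lambda$, both level errors are at most $1/(4A)$. The sign in (3) is then correct, and the estimated midpoint lies in $\Theta=[\theta_{g1}+1/(4A),\theta_{g2}-1/(4A)]$.

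Fix $Q$. Rounding a Taylor polynomial gives a candidate $P_0$ with $\|P_0-b_g\|_Q\le Ch^\gamma$, where $\|\cdot\|_Q$ is the sup norm on $Q$. For $\vartheta\in\Theta$, put

$$f_{P,\vartheta}=(Y_g^*-\vartheta)I(S\in Q)\big[I\{T>P(S)\}-I\{T>P_0(S)\}\big].$$

The candidates are uniformly bounded, and norms on polynomials of bounded degree are equivalent. Hence, conditionally on the pilot,

$$Ef_{P,\vartheta}\le-c\int_Q\min(|P-b_g|,1/4)+Ch^{d+\gamma}\le-ch^d\|P-P_0\|_Q+Ch^{d+\gamma}.$$

Consider the shell $x<\|P-P_0\|_Q\le2x$, where $x\ge C_1h^\gamma$ and $C_1$ is large. On it, this mean is at most $-ch^dx$. All the functions vanish outside $\{S\in Q,\ |T-P_0(S)|\le2x\}$. Apply (4) conditionally on the pilot, separately to the terms containing $Y_g^*$ and $\vartheta$, and then average over the pilot. The supremum of the centred sums over the shell and $\Theta$ has second moment at most $Cn'Vh^dx$.

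A maximizer of (3) has $\sum_if_{P,\vartheta}\ge0$ at the estimated midpoint. By Chebyshev's inequality, some member of the shell has this property for some $\vartheta\in\Theta$ with probability at most $CV/(n'h^dx)$. Summing over dyadic shells proves the tail bound for $Ch^\gamma\le x\le1$. For other $x$ it is trivial. ∎

*Taking medians.* The median of three independent estimates misses by more than $x$ only if at least two of them do. Thus the median of three independent refinements satisfies

$$E(\widehat\theta_{gm}-\theta_{gm})^2\le C\min(\lambda,1),\qquad\mathrm{pr}\{|\widehat b_g(s)-b_g(s)|\ge x\}\le C\lambda^2/x^2.\tag{7}$$

Misclassifying $(s,t)$ in partition $g$ requires a boundary error of at least $|t-b_g(s)|$. By (5)–(7),

$$1+\sup_uE\|\widehat\alpha(u)-\alpha(u)\|^2\le1+Cp\min(\lambda,1)+C\sum_{k\ge0}4^{-k}N_b(2^k\lambda)\le CN_b(\lambda).\tag{8}$$

*The recursion.* Let $\delta=h^\gamma\ge\overline\delta$, and let $J$ be the first index with $h_J\ge1$. Since $J\le\lceil\sqrt{\log_2n}\rceil$, each fresh sample at depth $j<J$ has size $n_j\ge cn6^{-j}$. The output at depth $J$ satisfies (7) and (8) with $\lambda_J=h_J^\gamma$. By Lemma 1 and induction, the output at depth $j$ satisfies them with

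$$\lambda_j=h_j^\gamma+CN_b(\lambda_{j+1})/(n_jh_j^d).$$

The constants do not depend on $j$. Put $\kappa_j=\lambda_j/h_j^\gamma$. The last inequality in (6) gives

$$\kappa_j\le1+a_j\kappa_{j+1},\qquad a_j=C\,6^j\,2^{\gamma(2j+1)-dj^2},\qquad\kappa_J=1.$$

Since $a_j\to0$, we have $\kappa_0\le\sum_{k\ge0}\prod_{j<k}a_j\le C$. Integrating (7) proves part (1). It also gives $ED_h\le Cph^\gamma$, where $D_h=\int\|\widehat\alpha^h-\alpha\|^2dP_U$.

*Selecting the bandwidth.* Let $\widehat D_h$ be the validation mean of $\{Y-Z^T\widehat\alpha^h(U)\}^2-\epsilon^2$. The selected bandwidth $\widehat h$ minimizes $\widehat D_h$. Given the first half of the sample, $\widehat D_h$ has mean $D_h$ and variance at most $CpD_h/n$, by (C2) and $\|\widehat\alpha^h-\alpha\|^2\le4A^2p$.

The inequality $(x-y)_+\le x^2/(4y)$, for $y>0$, gives $E(D_h/2-\widehat D_h)_+\le Cp/n$. Summing over candidates,

$$ED_{\widehat h}\le2\min_hED_h+Cp\log n/n\le Cp\,\overline\delta.$$

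The last step uses (6) and the smallest candidate with $h^\gamma\ge\overline\delta$.

Finally, $\|\widehat b_g-b_g\|_1\le C\int(\widehat\alpha_g-\alpha_g)^2dP_U$. Indeed, if a level error exceeds $1/(2A)$, the corresponding strip makes the integral at least $c$. Otherwise $|\widehat\alpha_g-\alpha_g|\ge1/(2A)$ at every misclassified point. This proves part (2). ∎

### A2. Proof of Theorem 2

Let $h$ be dyadic and $\delta=h^\gamma$. Fix a smooth nonzero function $0\le\phi\le1/12$ supported inside $(0,1)^d$, and let $\phi_Q$ be its rescaling to $Q$. Take $\phi$ small enough that $\delta\sum_Qx_Q\phi_Q$ has Hölder norm at most $L/2$ for all $h$ and all $x_Q\in[0,1]$.

A *patch* is a pair $a=(g,Q)$. Its *tube* is $\{(s,t):s\in Q,\ |t-b^0_g(s)|\le\delta\}$. Set $\Lambda=28$, $w=1/(8\Lambda)$ and $c_0=w/8$.

**PROPOSITION 1:** *In the setting of Theorem 2, let $\mathcal A$ be a family of $B\ge1$ patches whose tubes have a union of probability at most $c_0B/n$. Then every estimator satisfies*

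$$\sup_{b\in\mathcal B(b^0,\delta)}E\sum_{(g,Q)\in\mathcal A}\int_Q|\widetilde b_g-b_g|\ge cB\delta h^d.$$

*Proof.* We construct a prior and show that a posterior draw stays away from the truth. Comparing the truth with such a draw is standard in statistical physics (Zdeborová and Krzakala, 2016), and OpenAI (2026) uses posterior draws for information bounds in Gaussian regression. The comparison of measurements with continuous unknowns is in the spirit of Wu and Verdú (2012).

*Step 1: a prior under which each patch has a small share of the subjects.* For $a=(g,Q)$ and $\phi_Q(s)>0$, define the height $x_a(s,t)=\{t-b_g^0(s)\}/\{\delta\phi_Q(s)\}$. For $e\in[0,1]^{\mathcal A}$, put

$$G_a=\{u:0<x_a(u)\le e_a\},\qquad K(u)=\sum_aI(u\in G_a),\qquad w_a(e)=nE\frac{I(U\in G_a)}{K(U)},$$

with $0/0=0$. Each $w_a$ is continuous in $e$ and nonincreasing in the other coordinates. Also $\sum_aw_a=n\,\mathrm{pr}\{K(U)\ge1\}\le c_0B$.

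Choose $e$ to maximize $\sum_ae_a$ on the nonempty compact set where all $w_a\le w$. If $e_a<1$, then $w_a=w$, since otherwise $e_a$ could be increased. Hence every $e_a$ is positive, and at most $B/8$ patches have $e_a<1$.

Define a probability measure on $[0,e_a]$ by

$$\mu_a(D)=\Lambda nE\frac{I\{U\in G_a,\ x_a(U)\in D\}}{K(U)}+(1-\Lambda w_a)\frac{|D|}{e_a}.$$

Its distribution function $F_a$ is continuous and strictly increasing. Let the $\xi_a$ be independent and uniform on $[0,1]$, and set

$$X_a=F_a^{-1}(\xi_a),\qquad b_g=b_g^0+\delta\sum_{Q:(g,Q)\in\mathcal A}X_{(g,Q)}\phi_Q.$$

This prior is supported on $\mathcal B(b^0,\delta)$.

Write $K_i=K(U_i)$. Call subject $i$ *active* if $K_i\ge1$. The number $n_+$ of active subjects satisfies $En_+\le B$. For $U_i\in G_a$, put $y_{ia}=F_a(x_a(U_i))$. By construction, every interval $D\subset[0,1]$ satisfies

$$E\sum_{i:U_i\in G_a}K_i^{-1}I(y_{ia}\in D)\le|D|/\Lambda.\tag{9}$$

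After subtracting a known quantity, the outcome of subject $i$ is

$$\sum_{a=(g,Q):\,U_i\in G_a}(\theta_{g2}-\theta_{g1})Z_{ig}I(y_{ia}>\xi_a)+\epsilon_i.$$

The $K_i$ terms involve distinct $g$. Inactive subjects carry no information about $\xi$.

Let $\xi'$ be a posterior draw, conditionally independent of $\xi$ given the data. Given $\mathbf U=(U_1,\dots,U_n)$, each of $\xi$ and $\xi'$ is uniform on $[0,1]^B$. Let $D_i$ count the patches with $U_i\in G_a$ and $y_{ia}$ strictly between $\xi_a$ and $\xi_a'$. Define

$$\mathcal L=E\sum_a\log\frac1{|\xi_a-\xi'_a|},\qquad\mathcal G=E\sum_i\log\frac{1+K_i}{1+D_i}<\infty.$$

We bound each of these quantities in terms of the other.

*Step 2: $\mathcal L\le\mathcal G+CB$.* Condition on $\mathbf U$. Let $f_\xi$ be the normal density of the active outcomes $\mathbf Y$ given $\xi$ and the treatments $\mathbf Z$, and let $f=\int f_\xi\,d\xi$. Put

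$$r(\xi,\xi')=E_{\mathbf Z}\int\frac{f_\xi f_{\xi'}}f\,dy,\qquad\Gamma(\xi,\xi')=E_{\mathbf Z}\int f_\xi f_{\xi'}\,dy.$$

Then $r$ is the joint density of $(\xi,\xi')$, and Bayes' formula gives $E\{f(\mathbf Y)\mid\xi,\xi'\}=\Gamma/r$. By Jensen's inequality,

$$E\log r\le E\log\Gamma-E\log f(\mathbf Y).$$

The term $-E\log f(\mathbf Y)$ is the entropy of $\mathbf Y$ given $\mathbf Z$. Outcome $i$ has second moment at most $\sigma^2+4A^2K_i$. Since normal laws maximize entropy, this term is at most $Cn_++\frac12\sum_i\log(1+K_i)$.

The quantity $\Gamma$ factorizes over active subjects. Its $i$th factor is the expected $N(0,2\sigma^2)$ density at a sum of $D_i$ independent variables $\pm(\theta_{g2}-\theta_{g1})Z_{ig}$. Their variances are bounded below and their third absolute moments are bounded above. By the Berry–Esseen theorem, the sum falls in any unit interval with probability at most $C(1+D_i)^{-1/2}$. Summing over unit intervals gives the same bound for the factor.

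Averaging over $\mathbf U$, we obtain $E\log r\le CB+\mathcal G/2$. Since $\int_0^1\int_0^1|x-x'|^{-1/2}dx\,dx'=8/3$, the variational inequality gives $\mathcal L/2\le E\log r+B\log(8/3)$. This proves Step 2, and shows that $\mathcal L$ is finite.

*Step 3: $\mathcal G\le\mathcal L/2+CB$.* For $j\ge1$, let $\mathcal S_j=\{i:1+D_i\le2^{-7j}K_i\}$. Then

$$\mathcal G\le CB+7\log2\sum_{j\ge1}E|\mathcal S_j|.\tag{10}$$

Fix $j$ and put $q=2^{-j}$. The set $\mathcal S_j$ depends on $\xi$, and we control this dependence by thinning. Form $\mathcal J$ by retaining each active subject independently with probability $q$, using new randomness. Define three measures on $(0,1]$, with atoms at the points $y_{ia}$ for which $U_i\in G_a$:

- $\nu_a^+$ gives mass $1/K_i$ to each $i$ with $K_i\ge q^{-7}$;
- $\nu_a$ gives mass $1/K_i$ to each $i\in\mathcal S_j$, so that $\nu_a\le\nu_a^+$;
- $\widehat\nu_a$ gives mass $1/(qK_i)$ to each $i\in\mathcal S_j\cap\mathcal J$.

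With suprema over intervals, let

$$\zeta_a=\sup_D|\nu_a^+(D)-E\nu_a^+(D)|+\sup_D|\widehat\nu_a(D)-\nu_a(D)|.$$

By (4), the first supremum has second moment at most $Cq^7w_a$. For the second, condition on everything except $\mathcal J$, order the atoms, and apply Doob's inequality. Its conditional second moment is at most $Cq^{-1}q^7\nu_a^+(0,1]$. Thus $E\zeta_a\le Cq^3$. By (9), every interval satisfies $\widehat\nu_a(D)\le|D|/\Lambda+\zeta_a$.

Divide $(0,1]$ into $1/q$ bins of length $q$. Call $x$ *blocked* for $a$ if the parts of its bin strictly to its left and strictly to its right each have $\widehat\nu_a$-mass at least $q^2$. Let $O_a$ be the set of blocked points.

Consider a bin of mass $z>2q^2$. Let $x_-$ and $x_+$ be the atoms at which the cumulative mass from the left and from the right first reaches $q^2$. Then $x_-\le x_+$, the interval $[x_-,x_+]$ has mass at least $z-2q^2$, and its interior is blocked. The blocked length in the bin is therefore at least $\Lambda(z-2q^2-\zeta_a)$. This bound is trivial when $z\le2q^2$. Since $E\sum_a\widehat\nu_a(0,1]=E|\mathcal S_j|$, summing over bins and patches gives

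$$E\sum_a|O_a|\ge\Lambda\big(E|\mathcal S_j|-CqB\big).\tag{11}$$

Let $H=\#\{a:\xi_a\in O_a\}$. Given $(\mathbf U,\mathcal J)$, the vector $\xi$ is uniform. The family $(O_a)$ is determined by $\mathcal S_j\cap\mathcal J$, so it has at most $2^{|\mathcal J|}$ possible values. For each fixed family, $E\exp(\frac12\sum_a|O_a|-H)\le1$, because $1-e^{-1}\ge1/2$. Summing over the possible families and applying Jensen's inequality yields

$$EH\ge\tfrac12E\sum_a|O_a|-qB.\tag{12}$$

For an upper bound on $H$, let $I_a$ be the open interval between $\xi_a$ and $\xi'_a$. If $\xi_a$ is blocked and $|I_a|>q$, then $q^2\le\widehat\nu_a(I_a)\le\nu_a(I_a)+\zeta_a$. On the other hand,

$$\sum_a\nu_a(I_a)=\sum_{i\in\mathcal S_j}D_i/K_i\le q^7n_+.$$

Hence $EH\le\sum_a\mathrm{pr}(|I_a|\le q)+CqB$. Together with (11) and (12), this gives

$$E|\mathcal S_j|\le\frac2\Lambda\sum_a\mathrm{pr}(|\xi_a-\xi'_a|\le2^{-j})+C2^{-j}B.$$

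Sum over $j$, using $\sum_{j\ge1}I(x\le2^{-j})\le\log_2(1/x)$ for $0<x\le1$. By (10), $\mathcal G\le14\mathcal L/\Lambda+CB$, as claimed.

*Step 4: conclusion.* Steps 2 and 3 give $\mathcal L\le CB$. By Markov's inequality, there is a constant $\tau>0$ with $\sum_a\mathrm{pr}(|\xi_a-\xi'_a|\le\tau)\le B/8$.

Put $X'_a=F_a^{-1}(\xi_a')$, and suppose $e_a=1$. If $|\xi_a-\xi_a'|>\tau$ but $|X_a-X_a'|\le\tau/16$, then $X_a$ belongs to

$$\{x:\mu_a[x-\tau/16,x+\tau/16]>\tau\}.$$

By Fubini's theorem and Markov's inequality, this set has length at most $1/8$. Its $\mu_a$-measure is therefore at most $\Lambda w+1/8=1/4$. Allowing for the at most $B/8$ patches with $e_a<1$, we conclude that

$$\sum_a\mathrm{pr}(|X_a-X'_a|>\tau/16)\ge B/2.$$

Let $b'$ be the configuration built from $\xi'$. The pairs $(\widetilde b,b)$ and $(\widetilde b,b')$ have the same law. By the triangle inequality, the Bayes risk is at least

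$$\tfrac12\,\delta h^d\Big(\int\phi\Big)\sum_aE|X_a-X_a'|\ge cB\delta h^d.\qquad∎$$

*Proof of Theorem 2(1).* Take the largest dyadic $h$ with $\delta\le c_0^{1/\rho}\underline\delta$, and use all $B=p\delta^{-\rho}$ patches. Then $nW_{b^0}(\delta)\le p\underline\delta^{-\rho}\le c_0B$. Proposition 1 gives risk at least $c\delta\ge c\underline\delta$.

*Proof of Theorem 2(2).* By definition, $N_{b^0}(\overline\delta/2)>n(\overline\delta/2)^{1+\rho}$. For $\delta\le\overline\delta/2$, (5) therefore gives $B:=N_{b^0}(\delta)\ge cn\overline\delta^\rho\delta$.

Choose a point $(s,t)$ within vertical distance $\delta$ of $B$ boundaries, and use their patches over a cube containing $s$. Since $\gamma\le1$, each boundary varies by at most $C\delta$ on this cube. The union of the tubes thus has probability at most $C\delta^{1+\rho}$. Proposition 1 applies when $\delta$ is of the order of a sufficiently small multiple of $\overline\delta$. Dividing its conclusion by $Bh^d$ proves the claim. ∎

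### A3. Proof of Corollary 1

By (5), if $N_b(\delta)\le\kappa n\delta^{1+\rho}$ with $\kappa\ge1$, then $\overline\delta(b)\le(2\kappa)^{1/\rho}\delta$. For $b\in\mathcal B(b^0,\delta)$ and $\lambda\ge\delta$, we also have $N_b(\lambda)\le N_{b^0}(2\lambda)$. With (6), these facts give

$$\sup_{b\in\mathcal B(b^0,\delta)}\overline\delta(b)\le C\max\{\delta,\overline\delta(b^0)\}.\tag{13}$$

The first assertion follows from Theorems 1 and 2.

If $N_{b^0}(\underline\delta)W_{b^0}(\underline\delta)\lesssim p\underline\delta$, then (2) gives $N_{b^0}(\underline\delta)\lesssim n\underline\delta^{1+\rho}$, so $\overline\delta\lesssim\underline\delta$. This applies to Examples 1 and 2, whose rates follow by solving (2). The bound $N_b\le p$ gives the global rate.

Put $\delta_*=n^{-1/(1+\rho)}+(p/n)^{1/\rho}$. For every configuration and $\delta\le1$,

$$W_b(\delta)\le\min(1,2Ap\delta),\qquad N_b(\delta)W_b(\delta)\ge p\delta/A.$$

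The second inequality follows by taking the expected number of boundaries within $\delta$ of $U$. By (2) and (6), these inequalities imply $c\delta_*\le\underline\delta\le C\overline\delta$.

It remains to show that $\overline\delta\le C\delta_*$ in Example 3. By uniform Hölder continuity, $N_b(\delta_*)$ is at most the maximum of $\#\{g:|b_g(s)-t|\le2\delta_*\}$ over a fixed grid of $n^C$ points. Each count is a sum of independent indicators with total mean at most $4Ap\delta_*$. It reaches $k$ with probability at most $(4eAp\delta_*/k)^k$.

For the stated exponents $a$ and large $n$, either $p\delta_*\le n^{-c}$ or $p\delta_*\ge n^c$. In both cases a union bound gives $N_b(\delta_*)\le C(1+p\delta_*)\le Cn\delta_*^{1+\rho}$ with probability tending to one. ∎

### A4. Proof of Theorem 3

*Part (1), memberships.* Here $\eta\to0$. The entropy bound gives $\log|\mathcal F|\le Cp(p/\eta)^\rho+Cp\log n\le Cn\eta^3$. The loss is bounded by $\eta^{-1/2}$. By Hoeffding's inequality, the expected maximum difference between empirical and population mean losses is at most $C\sqrt\eta$.

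Some member of $\mathcal F$ has level errors at most $1/n$ and all memberships correct outside a set of probability $A\eta$. Its population loss is at most $\sigma^2+C\sqrt\eta$.

For $v\in\mathbb R^p$, let $R=\epsilon+Z^Tv$ and $\lambda=\{\sigma^2+\min(1,\|v\|^2)\}/ER^2\le1$. Since $ER^4\le C(ER^2)^2$,

$$E\min(R^2,\eta^{-1/2})\ge\lambda ER^2-\sqrt\eta\,\lambda^2ER^4\ge\sigma^2+\min(1,\|v\|^2)-C\sqrt\eta.$$

Consequently $\Delta=\int\min(1,\|\widetilde\alpha-\alpha\|^2)dP_U$ satisfies $E\Delta\le C\sqrt\eta$.

Condition on a pilot with $\Delta\le\eta^{1/4}$, an event whose probability tends to one uniformly. The strips $T\le1/4$ and $T>3/4$ force all level errors below $1/(2A)$ for large $n$. Any wrong membership at $u$ then implies $\|\widetilde\alpha(u)-\alpha(u)\|\ge1/(2A)$. The probability that a new subject has any wrong membership is thus at most $4A^2\Delta\to0$.

*Part (1), the oracle law.* We have just shown that $\|\widetilde b_1-b_1\|_1\le C\eta^{1/4}$. Both functions lie in $\mathcal H$, so uniform Hölder continuity gives $\|\widetilde b_1-b_1\|_\infty\le C\eta^c=o(1/M)$. Hence $\widetilde G=\{t\le\widetilde b_1(s)-1/M\}$ is contained in $G=\{t\le b_1(s)\}$, and $P_U(G\setminus\widetilde G)\to0$.

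Let $e=\sum_{g\ge2}Z_g(\alpha_g-\widetilde\alpha_g)(U)$. By Jensen's inequality, $E\min(e^2,1)\le\Delta$. For bounded $x$, a summand of $\Psi(\theta_{11}+x/\sqrt n)$ has the form

$$I(U\in\widetilde G)Z_1\psi_M(\epsilon+e-xZ_1/\sqrt n).$$

At $x=0$ its mean is exactly zero, because $Z_1$ is independent of $(U,\epsilon,e)$. In general its mean is

$$-\frac x{\sqrt n}E\Big[I(U\in\widetilde G)Z_1^2\int_0^1I\{|\epsilon+e-vxZ_1/\sqrt n|<M\}\,dv\Big]=-\frac x{\sqrt n}\{\pi_{11}+o(1)\}.$$

Its difference from $I(U\in G)Z_1\epsilon$ has second moment at most

$$C\big[P_U(G\setminus\widetilde G)+M^2\Delta+x^2/n+E\{\epsilon^2I(|\epsilon|>M)\}\big]\to0.$$

There are $n\{1+o(1)\}$ summands, so

$$n^{-1/2}\Psi(\theta_{11}+x/\sqrt n)=n^{-1/2}\sum_iI(U_i\in G)Z_{i1}\epsilon_i-x\pi_{11}+o_P(1).$$

By monotonicity, $\sqrt n(\widehat\theta^{post}_{11}-\theta_{11})\le x$ exactly when the left side is nonpositive. Since $\pi_{11}\ge1/(4A)$, Lyapunov's central limit theorem proves the oracle property.

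*Part (2).* Pass to a subsequence with $p\ge cn^{1/(1+\rho)}$. Constants below may depend on this subsequence and on the law of $Z_g$. Choose a dyadic $h$ with $\delta=h^\gamma\asymp n^{-1/(1+\rho)}$, and let $k=\min\{p-1,\lfloor1/(4\delta)\rfloor\}\asymp1/\delta$. For $2\le g\le k+1$, set

$$b_g=\tfrac14+(g-2)\delta+\delta\sum_Q\omega_{gQ}\phi_Q,$$

where the $\omega_{gQ}$ are independent fair Bernoulli variables. All other boundaries, including $b_1$, equal $3/4$. Take $\theta_{g1}=0$ and $\theta_{g2}=1$ for all $g$. Let $\mathbb P_0$ be the resulting mixture law of the data, and let $\mathbb P_1$ be the same mixture with $\theta_{11}=n^{-1/2}$.

The regions whose memberships depend on the individual $\omega_{gQ}$ are disjoint and lie below $b_1$. Their number is of order $n$, and each has probability of order $1/n$. With probability at least $c$, a new subject falls in a region containing no training subject. One of its memberships is then a fair coin independent of the data. This proves the assertion about prediction.

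Likewise, the expected number of training subjects who are alone in their region is at least $cn$. Given the covariates, different regions are independent of one another and of the remaining subjects. By convexity, each region or remaining subject contributes to $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ at most the sum of $I(T_i\le3/4)Z_{i1}^2/(2n\sigma^2)$ over its subjects. These bounds have total expectation $\pi_{11}/(2\sigma^2)$.

For a lone subject in a region of partition $g$, the actual contribution is the divergence between the density $f_z$ of $\epsilon+\omega z$ and its shift by $Z_{i1}/\sqrt n$. Here $z=Z_{ig}$ and $\omega$ is a fair Bernoulli variable. The function $\log f_z$ has a bounded continuous second derivative. Hence $n$ times this divergence tends to $J(z)Z_{i1}^2/2$, where

$$J(z)=\sigma^{-4}E\big[\{E(\epsilon\mid\epsilon+\omega z)\}^2\big]<\sigma^{-2}\qquad(z\ne0)$$

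is the Fisher information for location. The convergence is dominated by $Z_{i1}^2/(2\sigma^2)$, and being alone depends only on $\mathbf U$. Therefore

$$\limsup\mathrm{KL}(\mathbb P_0\|\mathbb P_1)<\pi_{11}/(2\sigma^2).\tag{14}$$

Suppose an estimator had the oracle property. Convergence along every parameter sequence is uniform, so it also holds under the mixtures. The statistic $\sqrt{n\pi_{11}}\,\widehat\theta_{11}/\sigma$ would converge to $N(0,1)$ under $\mathbb P_0$ and to $N(\sqrt{\pi_{11}}/\sigma,1)$ under $\mathbb P_1$. Data processing and lower semicontinuity would give $\liminf\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\pi_{11}/(2\sigma^2)$, contradicting (14). ∎

## References

Arpino, G., Liu, X., Gontarek, J., and Venkataramanan, R. (2025). Inferring change points in high-dimensional regression via approximate message passing. *Journal of Machine Learning Research* **26**. arXiv:2404.07864.

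Chen, L., Chen, X., Guo, X., and Li, Y. Subgroup identification and membership prediction. Manuscript submitted to *Biometrics*.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study. *Annals of Statistics* **43**, 1273–1299.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lee, S., Seo, M. H., and Shin, Y. (2016). The lasso for high dimensional regression with a possible change point. *Journal of the Royal Statistical Society, Series B* **78**, 193–210.

Lee, Y. and Wang, Y. (2023). Threshold regression with nonparametric sample splitting. *Journal of Econometrics* **235**, 816–842.

Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: Estimation theory and applications in subgroup identification. *Statistics in Medicine* **40**, 3440–3459.

Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics* **23**, 502–524.

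Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

OpenAI (2026). Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Verdú, S. (1998). *Multiuser Detection*. Cambridge University Press.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Wu, Y. and Verdú, S. (2012). Optimal phase transitions in compressed sensing. *IEEE Transactions on Information Theory* **58**, 6241–6263.

Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. *Journal of Business & Economic Statistics* **39**, 953–971.

Zdeborová, L. and Krzakala, F. (2016). Statistical physics of inference: Thresholds and algorithms. *Advances in Physics* **65**, 453–552.
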